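\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{graphicx}
\usepackage{hyperref}

\newtheorem{defi}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\xb}{\bar{\mathbf{x}}}

\title{A Short Proof of Linear Speedup for\\ Communication-Efficient Local Gradient Clipping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In local gradient clipping, each of $N$ machines runs clipped stochastic gradient descent (SGD), and the models are averaged periodically. Liu, Zhuang, Lei and Liao proved that this method finds an $\epsilon$-stationary point of an $(L_0,L_1)$-smooth function in $O(1/(N\epsilon^4))$ iterations and $O(1/\epsilon^3)$ communication rounds. Their proof separates the machines that clip from those that do not, and must then estimate the mean of a truncated random vector. We give a self-contained proof of about one page that needs neither step. A deterministic identity shows that the averaged model performs minibatch SGD, with a step size determined by the past and an error of bounded relative size. One descent calculation then gives the theorem. The proof covers the whole original parameter range, improves the final constant, and does not use the assumption that the noise is symmetric and unimodal.
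\end{abstract}

\section{Introduction}

Gradient clipping keeps the training of recurrent networks stable~\cite{pascanu}. Zhang et al.~\cite{zhang19} explained its benefit through $(L_0,L_1)$-smoothness, a condition that lets the Hessian grow with the gradient. For such functions, clipped SGD on one machine needs $O(\Delta L_0\sigma^2\epsilon^{-4})$ iterations to reach an $\epsilon$-stationary point~\cite{zhang20}, where $\Delta$ is the initial gap and $\sigma$ bounds the noise.

Liu et al.~\cite{liu} carried this result to $N$ machines with their algorithm CELGC. Their main theorem divides the number of iterations by $N$ while using only $O(\Delta L_0\sigma\epsilon^{-3})$ communication rounds. The algorithm is simple, but the analysis takes eight lemmas, three of them quoted from~\cite{zhang20}. It follows the random set of machines that clip at each iteration. Since this set depends on the current samples, the gradients on the remaining machines are biased, and the bias is controlled by integrating a symmetric unimodal density over a ball. This leads to the following question.

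\medskip
\noindent\textbf{Can one prove linear speedup for local gradient clipping without keeping track of which machines clip?}
\medskip

We show that one can. Every local update can be written with the same step size, namely the one that noiseless clipped gradient descent would use at the averaged model. The cost of doing so is an error that an ordinary SGD argument absorbs. Our contributions are the following; see also Table~\ref{table:1}.

\begin{itemize}
\item We prove a deterministic lemma on clipped vectors (Lemma~\ref{lem:clip}). Its proof is a few lines long, and it handles the clipping bias and the disagreement between machines at once.
\item We deduce the main theorem of~\cite{liu} at full strength. The only facts quoted are the mean value inequality and the quadratic upper bound for a function with Lipschitz gradient. The only probabilistic estimate is the variance of an average of independent vectors.
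\item The same proof removes the symmetry and unimodality assumption, together with the unquantified constant $c_{\min}$ that it brings into the original parameters.
\end{itemize}

\begin{table}[t]
\caption{Analyses of clipping with local steps, for homogeneous data, bounded noise and small $\epsilon$. All three reach iteration complexity $O(\Delta L_0\sigma^2/(N\epsilon^4))$. The bounds of~\cite{liu} hide powers of $1/c_{\min}$.}
\label{table:1}
\centering
\resizebox{\textwidth}{!}{\begin{tabular}{|c|c|c|c|c|}
\hline
Analysis & Algorithm & Further noise assumption & Communication rounds & Cases in the descent estimate\\\hline
\cite{liu} & CELGC & symmetric, unimodal & $O(\Delta L_0\sigma\epsilon^{-3})$ & clipped and unclipped machines\\\hline
\cite{episode} & EPISODE & none & $O(\Delta (L_0+L_1\sigma)\sigma\epsilon^{-3})$ & clipped and unclipped rounds\\\hline
This paper & CELGC & none & $O(\Delta L_0\sigma\epsilon^{-3})$ & one case\\\hline
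\end{tabular}}
\end{table}

\section{Related Work}

\paragraph{Clipping on a Single Machine}
That an $(L_0,L_1)$-smooth function is smooth on small balls was shown in~\cite{zhang19,zhang20}; our Lemma~\ref{lem:smooth} is a version of this fact. The threshold $5\sigma$ comes from Zhang et al.~\cite{zhang20}. So does the observation behind Lemma~\ref{lem:clip}: either the true gradient is too small for the noise to trigger clipping, or it is large compared with the noise. They use this dichotomy to split the iterations into two classes with separate descent estimates. Koloskova et al.~\cite{koloskova} also split according to the true gradient, and view clipped SGD as a biased gradient method. In our proof the dichotomy appears only in one scalar inequality.

\paragraph{Clipping in Distributed and Federated Learning}
The closest work is~\cite{liu}, and we know of no other proof of its theorem. We keep its bound $2\gamma I$ on the distance between a local model and the average, and its use of the averaged model, which is standard for local SGD~\cite{stich}. Crawshaw et al.~\cite{episode} remove the symmetry assumption and allow heterogeneous data, but for a different algorithm, with control variates and a shared clipping decision in each round. Li et al.~\cite{li} study local clipping with an arbitrary threshold and heterogeneous data, and prove convergence to a neighborhood whose size depends on the noise. Armacki et al.~\cite{armacki} obtain linear speedup for decentralized clipped SGD under heavy-tailed noise, with Lipschitz gradients and communication at every iteration.

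\paragraph{Adaptive Step Sizes and Biased Gradients}
We borrow two further ideas. Comparing a step size with a surrogate that does not depend on the current sample is the device used for AdaGrad by Ward et al.~\cite{ward}. Our descent calculation is the usual one for SGD with relative error, as in Ajalloeian and Stich~\cite{ajalloeian}. What we add is the reduction of CELGC to that calculation.

\section{Preliminaries, Notations and Problem Setup}

\paragraph{Preliminaries and Notations}
We write $\|\cdot\|$ for the Euclidean norm and the induced operator norm. A positive number divided by zero is $+\infty$. A point $\x$ is $\epsilon$-stationary for $f$ if $\|\nabla f(\x)\|\le\epsilon$.

\begin{defi}[\cite{zhang19}]
Let $L_0>0$ and $L_1\ge0$. A twice differentiable $f:\R^d\to\R$ is $(L_0,L_1)$-smooth if $\|\nabla^2f\|\le L_0+L_1\|\nabla f\|$ everywhere.
\end{defi}

\paragraph{Problem Setup}
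The $N$ machines share a distribution $\mathcal D$ and minimize $f(\x)=\E_{\xi\sim\mathcal D}[F(\x;\xi)]$, starting from a common point $\x_0$.

\begin{ass}\label{ass}
There are $\Delta,\sigma>0$ such that:
\begin{itemize}
\item[(i)] $f$ is $(L_0,L_1)$-smooth;
\item[(ii)] $f(\x_0)-\inf f\le\Delta$;
\item[(iii)] for every $\x$, the noise $\nabla F(\x;\xi)-\nabla f(\x)$ has mean zero, and its norm is at most $\sigma$ almost surely.
\end{itemize}
\end{ass}

\paragraph{Remark:} These are parts (i)--(iii) of Assumption~1 in~\cite{liu}. Part (iv) there asks for a noise density that is symmetric and decreases with the distance from the mean. We do not assume it.

\begin{algorithm}[t]
\caption{CELGC~\cite{liu}, with step size $\eta>0$, clipping parameter $\gamma>0$ and interval $I$}
\label{alg}
\begin{algorithmic}[1]
\STATE Set $\x_0^i=\x_0$ for $i=1,\dots,N$.
\FOR{$t=0,\dots,T$}
\STATE Every machine $i$ draws an independent $\xi_t^i\sim\mathcal D$ and computes $\g_t^i=\nabla F(\x_t^i;\xi_t^i)$.
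\STATE Every machine $i$ sets $\x_{t+1}^i=\x_t^i-\min(\eta,\gamma/\|\g_t^i\|)\,\g_t^i$.
\STATE Once every $I$ iterations, all the $\x_{t+1}^i$ are replaced by their average.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\medskip
For the iterates of Algorithm~\ref{alg}, put $\xb_t=\frac1N\sum_{i=1}^N\x_t^i$, and let $\E_t$ denote expectation given all samples drawn before iteration $t$. Every local step has length at most $\gamma$, so the iterates up to any fixed time are bounded and all expectations below are finite.

\section{Theoretical Analysis}

\subsection{Main Difficulty and the Proof Design}

As in~\cite{liu}, we take $\gamma/\eta=5\sigma$. The local step is then
\begin{equation}\label{eq:m}
\min\Big(\eta,\frac{\gamma}{\|\g\|}\Big)\g=\gamma\,\frac{\g}{m(\g)},
\qquad\text{where}\quad m(\g)=\max(5\sigma,\|\g\|).
\end{equation}
Linear speedup comes from averaging $N$ independent noise vectors of mean zero. The obstacle is that the denominator $m(\g_t^i)$ varies with the machine and depends on the noise. We therefore replace it by the common denominator $m(\nabla f(\xb_t))$, which is fixed before the samples are drawn. The machines cannot compute this number, but only the analysis needs it.

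\subsection{A Lemma for Clipped Vectors}

The next lemma bounds the cost of changing the denominator. We will apply it with $\bv$ the gradient at the averaged model, $\z$ the noise, and $\bb$ the difference between the gradients at the local and averaged models.

\begin{lem}\label{lem:clip}
Let $\g=\bv+\z+\bb$, where $\bv,\z,\bb\in\R^d$ and $\|\z\|\le\sigma$. Then
\[
\frac{\g}{m(\g)}=\frac{\bv+\z+\e}{m(\bv)}
\qquad\text{for some $\e$ with}\quad\|\e\|\le\frac{\|\bv\|}{4}+2\|\bb\|.
\]
\end{lem}

The noise $\z$ passes through unchanged, and the bound on $\e$ does not contain $\sigma$. The proof is in Appendix~\ref{app:clip}.

\subsection{Main Results}

\begin{thm}\label{thm}
Let Assumption~\ref{ass} hold, let $0<\epsilon\le5\sigma$, and let $N,I$ be positive integers. Run Algorithm~\ref{alg} with $\gamma/\eta=5\sigma$ and
\begin{equation}\label{eq:par}
\gamma\le\frac r2\min\Big(\frac1I,\frac{N\epsilon}{\sigma}\Big),
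\qquad\text{where}\quad r=\frac1{14}\min\Big(\frac{\epsilon}{L_0},\frac1{L_1}\Big).
\end{equation}
Then, for every integer $T\ge4\Delta/(\eta\epsilon^2)$,
\[
\frac1T\sum_{t=1}^T\E\|\nabla f(\xb_t)\|\le5\epsilon.
\]
\end{thm}

The theorem of~\cite{liu} involves numerical constants $A,B\ge1$ and a constant $c_{\min}\in(0,1]$ that comes from the noise distribution. We recover it for all values of these constants, with $5\epsilon$ in place of $9\epsilon$.

\begin{cor}[Theorem 1 of~\cite{liu}]\label{cor}
Let Assumption~\ref{ass} hold with $\sigma\ge1$. Let $0<\epsilon\le\min(\frac{AL_0}{BL_1},0.1)$ and $N\le\min(\frac1\epsilon,\frac{14AL_0}{5BL_1\epsilon})$, and suppose that
\[
I\le\frac{\sigma}{\sqrt{c_{\min}}\,N\epsilon},\qquad
\gamma\le c_{\min}\frac{N\epsilon}{28\sigma}\min\Big(\frac{\epsilon}{AL_0},\frac1{BL_1}\Big),\qquad
\frac\gamma\eta=5\sigma.
\]
Then $\frac1T\sum_{t=1}^T\E\|\nabla f(\xb_t)\|\le5\epsilon$ for every integer $T\ge4\Delta/(\eta\epsilon^2)$. For the largest allowed $\gamma$,
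\[
\frac{4\Delta}{\eta\epsilon^2}=\frac{560A}{c_{\min}}\cdot\frac{\Delta L_0\sigma^2}{N\epsilon^4}.
\]
\end{cor}

\begin{proof}
We have $\epsilon\le5\sigma$ and $\gamma\le c_{\min}\frac r2\frac{N\epsilon}{\sigma}$, hence $\gamma I\le\sqrt{c_{\min}}\,\frac r2$. So \eqref{eq:par} holds and Theorem~\ref{thm} applies. The largest $\gamma$ gives $\eta=c_{\min}N\epsilon^2/(140AL_0\sigma^2)$.
\end{proof}

\paragraph{Remark:} The statement in~\cite{liu} gives the horizon as $T=O(\Delta L_0\sigma^2/(N\epsilon^4))$. This presumes that $\gamma$ is of the order of its upper bound, since the iterates stop moving as $\gamma\to0$. The condition used in that proof is $T\ge4\Delta/(c_{\min}\eta\epsilon^2)$, which implies ours.

We are free to take $A=B=c_{\min}=1$. With the largest $\gamma$ and $I=\lfloor\sigma/(N\epsilon)\rfloor$, this gives $O(\Delta L_0\sigma^2/(N\epsilon^4))$ iterations and $O(\Delta L_0\sigma\epsilon^{-3})$ communication rounds, with absolute constants.

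\subsection{Sketch of the Proof of Theorem~\ref{thm}}

The complete proof is in Appendices~\ref{app:smooth}--\ref{app:main}. We measure all errors against the single quantity
\[
u_t=\max\big(\epsilon,\|\nabla f(\xb_t)\|\big).
\]
The local models and the next averaged model all lie within distance $r$ of $\xb_t$, so we need smoothness only on that ball.

\begin{lem}\label{lem:smooth}
Let $f$ be $(L_0,L_1)$-smooth and let $r$ be as in \eqref{eq:par}. Let $\x\in\R^d$ and $u=\max(\epsilon,\|\nabla f(\x)\|)$. Then $\nabla f$ is $\frac{u}{6r}$-Lipschitz on the closed ball of radius $r$ around $\x$.
\end{lem}

Thus every $\nabla f(\x_t^i)$ is within $u_t/6$ of $\nabla f(\xb_t)$. By Lemma~\ref{lem:clip}, the averaged model takes a minibatch SGD step whose direction is perturbed by at most $2u_t/3$. This is enough for descent.

\begin{lem}\label{lem:descent}
Under the hypotheses of Theorem~\ref{thm}, for $t=0,\dots,T$,
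\[
\E_tf(\xb_{t+1})-f(\xb_t)\le-\frac{\eta\epsilon}{4}\,u_t+\frac{\eta\epsilon^2}{2}.
\]
\end{lem}

\paragraph{Combining the Steps}
After taking expectations, the left side of Lemma~\ref{lem:descent} telescopes to at least $-\Delta$. This bounds the average of $\E u_t$, and hence that of $\E\|\nabla f(\xb_t)\|$.

\section{Conclusion}

Once its local steps are put over a common denominator, CELGC is minibatch SGD with a bounded relative error. Its linear speedup and communication complexity follow from one descent calculation, whatever the shape of the noise distribution. Like the original theorem, our result assumes homogeneous data and almost surely bounded noise. Neither assumption can simply be dropped: CELGC can stall on heterogeneous data~\cite{episode}, and clipping at a fixed threshold can leave a bias when only the variance is bounded~\cite{koloskova}.

\newpage
\appendix

\section{A Property of $(L_0,L_1)$-Smooth Functions}\label{app:smooth}

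\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
Let $H$ be the supremum of $\|\nabla^2f\|$ on the ball. It is finite, because $\|\nabla^2f\|\le L_0+L_1\|\nabla f\|$ and $\nabla f$ is continuous. By the mean value inequality, $\nabla f$ is $H$-Lipschitz on the ball, so $\|\nabla f\|\le u+rH$ there. Since $rL_0\le u/14$ and $rL_1\le1/14$,
\[
rH\le rL_0+rL_1(u+rH)\le\frac{2u+rH}{14}.
\]
Hence $rH\le2u/13\le u/6$.
\end{proof}

\section{Proof of Lemma~\ref{lem:clip}}\label{app:clip}

\begin{proof}
The identity holds with $\e=\bb+\big(m(\bv)-m(\g)\big)\,\g/m(\g)$. Since $\|\g\|\le m(\g)$ and $m$ is $1$-Lipschitz,
\[
\|\e\|\le\|\bb\|+|m(\bv)-m(\g)|\le2\|\bb\|+|m(\bv)-m(\bv+\z)|.
\]
If $\|\bv\|\le4\sigma$, the last term is zero, because both values equal $5\sigma$. Otherwise it is at most $\sigma<\|\bv\|/4$.
\end{proof}

\section{Proof of Theorem~\ref{thm}}\label{app:main}

\subsection{Proof of Lemma~\ref{lem:descent}}

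\begin{proof}
Fix $t$ and put $\bv=\nabla f(\xb_t)$, $u=u_t$, $L=u/(6r)$ and $h=\gamma/m(\bv)$. All four are determined by the samples drawn before iteration $t$. Since $\epsilon\le5\sigma=\gamma/\eta$, we have $h=\min(\eta,\gamma/u)$. With \eqref{eq:par}, this gives
\begin{equation}\label{eq:h}
hu\ge\eta\epsilon,\qquad
Lh\le\frac{\gamma}{6r}\le\frac12,\qquad
\frac{Lh\sigma^2}{N}\le\frac{L\eta\sigma^2}{N}=\frac{u\gamma\sigma}{30rN}\le\frac{u\epsilon}{60}\le\frac{u^2}{60}.
\end{equation}

\emph{Reduction to SGD.} The machines held a common model at most $I$ steps ago, and each step has length at most $\gamma$. So all the $\x_t^i$, and therefore also $\xb_t$, lie in one ball of radius $\gamma I$. Thus $\|\x_t^i-\xb_t\|\le2\gamma I\le r$. Write $\g_t^i=\bv+\z^i+\bb^i$, where
\[
\z^i=\g_t^i-\nabla f(\x_t^i),\qquad \bb^i=\nabla f(\x_t^i)-\bv.
\]
Then $\|\z^i\|\le\sigma$ almost surely, and $\|\bb^i\|\le u/6$ by Lemma~\ref{lem:smooth}. Communication does not change the average of the models. Hence \eqref{eq:m} and Lemma~\ref{lem:clip}, averaged over $i$, give
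\begin{equation}\label{eq:sgd}
\xb_{t+1}=\xb_t-h(\bv+\e+\z),\qquad
\z=\frac1N\sum_{i=1}^N\z^i,\qquad
\|\e\|\le\frac u4+\frac u3\le\frac{2u}3.
\end{equation}
Given the past, the $\z^i$ are independent with mean zero, so $\E_t\z=0$ and $\E_t\|\z\|^2\le\sigma^2/N$. The vector $\e$ may depend on the noise; we use only the bound on its norm.

\emph{Descent.} Since $\|\xb_{t+1}-\xb_t\|\le\gamma\le r$, Lemma~\ref{lem:smooth} shows that $\nabla f$ is $L$-Lipschitz on the segment from $\xb_t$ to $\xb_{t+1}$. Therefore
\begin{align*}
f(\xb_{t+1})-f(\xb_t)
&\le-h\langle\bv,\bv+\e+\z\rangle+\frac{Lh^2}{2}\|\bv+\e+\z\|^2\\
&\overset{(a)}{\le}-h\langle\bv,\bv+\e+\z\rangle+\frac h2\|\bv+\e\|^2+Lh^2\|\z\|^2\\
&=-h\langle\bv,\z\rangle+\frac h2\big(\|\e\|^2-\|\bv\|^2\big)+Lh^2\|\z\|^2,
\end{align*}
where (a) uses $\|\x+\y\|^2\le2\|\x\|^2+2\|\y\|^2$ and $Lh\le1/2$. Now apply $\E_t$. The first term vanishes. Using $\|\bv\|^2\ge u^2-\epsilon^2$, \eqref{eq:h}, \eqref{eq:sgd} and $h\le\eta$, we obtain
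\[
\E_tf(\xb_{t+1})-f(\xb_t)
\le\Big(\frac29-\frac12+\frac1{60}\Big)hu^2+\frac{h\epsilon^2}{2}
\le-\frac{hu^2}{4}+\frac{h\epsilon^2}{2}
\le-\frac{\eta\epsilon}{4}\,u+\frac{\eta\epsilon^2}{2}.\qedhere
\]
\end{proof}

\subsection{Main Proof of Theorem~\ref{thm}}

\begin{proof}
Take expectations in Lemma~\ref{lem:descent} and sum over $t=0,\dots,T$. By Assumption~\ref{ass}(ii),
\[
\frac{\eta\epsilon}{4}\sum_{t=0}^T\E u_t\le\Delta+(T+1)\frac{\eta\epsilon^2}{2}.
\]
Since $\|\nabla f(\xb_t)\|\le u_t$, $T\ge4\Delta/(\eta\epsilon^2)$ and $T\ge1$, it follows that
\[
\frac1T\sum_{t=1}^T\E\|\nabla f(\xb_t)\|\le\frac{4\Delta}{\eta\epsilon T}+2\epsilon\,\frac{T+1}{T}\le\epsilon+4\epsilon=5\epsilon.\qedhere
\]
\end{proof}

\end{document}
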